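\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\IC}{\mathit{IC}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{\bf Deletion Repairs as Cycle Packings:\\
One Reduction for Functional and Inclusion Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chomicki and Marcinkowski showed that, when a database is repaired by deleting tuples under functional and inclusion dependencies, repair checking is co-NP-complete and consistent query answering is $\Pi^p_2$-complete in data complexity. We give a short, self-contained proof. One reduction replaces their three, including the ten-relation construction for keys and foreign keys. It rests on a counting argument that identifies the repairs of certain instances with maximal packings of cycles in a colored graph. Both lower bounds are obtained for a single ternary relation, with either one key and one unary inclusion dependency, or two keys and one foreign key. The hard query is a ground atom. We also give direct proofs of their co-NP lower bounds for two keys, for one denial constraint, and for keys with acyclic foreign keys.
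\end{abstract}

\section{Introduction}

A database that violates its integrity constraints can be made consistent by discarding tuples. A {\em repair} is a result of doing so that discards no more than it must. Two questions then arise. {\em Repair checking} asks whether a given instance is a repair. {\em Consistent query answering} \cite{ABC99} asks whether a query holds in all repairs.

Chomicki and Marcinkowski \cite{CM02} studied the data complexity of both problems. Their study culminates in the following result on functional dependencies (FDs) and inclusion dependencies (INDs), which we take as its main theorem. Theorem numbers refer to the arXiv version.
\begin{itemize}
\item Repair checking is co-NP-complete (Theorem 11). It is hard already for one FD and one IND (Theorem 9), and for keys and foreign keys (Theorem 10).
\item Consistent query answering is $\Pi^p_2$-complete (Theorem 12). The proof uses one FD, one IND and a ground atomic query.
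\end{itemize}
They use three reductions. Two of them work over a relation of arity four. The third, for keys and foreign keys, needs ten relations, 37 constraints, a restricted form of satisfiability and nine auxiliary permutations. Each is verified by following a cascade of dependencies from clause to clause.

We derive all of these statements from one reduction, over one relation $R(A,B,C)$. It works for each of the constraint sets
\[
\IC_1=\{A\rightarrow BC,\ B\subseteq C\},\qquad
\IC_2=\IC_1\cup\{C\rightarrow AB\}.
\]
The first has one FD and one IND. The second has two keys and one foreign key, which is primary if $C$ is declared the primary key.

The idea is to store the edge from $u$ to $v$ of a graph as the tuple $(\mbox{color of }u,\,u,\,v)$. Counting shows that the consistent subsets are exactly the unions of disjoint cycles that repeat no color. This has two benefits. The second key holds automatically, so foreign keys need no separate treatment. Also, no cascade has to be followed: the reduction is checked by listing the cycles of one graph. The result is stronger than the original, since the arity is three and $\Pi^p_2$-hardness extends to keys and foreign keys. The circular arrangement of clauses in our graph comes from \cite{CM02}, and its layers come from \cite{GMO76}.

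Section \ref{sec:basic} fixes the notation, and Section \ref{sec:main} contains the whole proof of the main theorem. Section \ref{sec:other}, which is independent of it, reproves three further lower bounds of \cite{CM02}. We neither use nor reprove the polynomial-time results of that paper. Section \ref{sec:related} discusses earlier work, and Section \ref{sec:concl} concludes.

\section{Basic Notions}\label{sec:basic}

\subsection{Constraints and repairs}

An {\em instance} is a finite set of facts over a fixed schema. The FD $X\rightarrow Y$ holds in a relation if tuples that agree on $X$ agree on $Y$. We call $X$ a {\em key} if it determines all the attributes. The IND $P[X]\subseteq S[Y]$ holds if the projection of $P$ on $X$ is contained in that of $S$ on $Y$; we write $X\subseteq Y$ when $P=S$. It is a {\em foreign key} if $Y$ is a key of $S$, and a {\em primary} one if $Y$ is the designated primary key. A set of INDs is {\em acyclic} if the arrows from $P$ to $S$ form no cycle. A {\em denial constraint} forbids a conjunction of atoms, possibly including built-in comparisons.

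\begin{definition}
An instance is {\em consistent} if it satisfies the given set $\IC$ of constraints. A {\em repair} of $r$ is an inclusion-maximal consistent subset of $r$.
\end{definition}

\subsection{Computational problems}

For a fixed finite set $\IC$ and a fixed first-order sentence $\Phi$, put
\begin{align*}
B_{\IC}&=\{(r,r') : r' \mbox{ is a repair of } r\},\\
D_{\IC,\Phi}&=\{r : \Phi \mbox{ is true in every repair of } r\}.
\end{align*}
Since $\IC$ and $\Phi$ are fixed, both can be evaluated on an instance in polynomial time.

The main proof uses two standard facts. Satisfiability of CNF formulas is NP-complete \cite{GJ79}. Truth of formulas $\forall\bar p\,\exists\bar q\;\psi$, with $\psi$ in CNF, is $\Pi^p_2$-complete \cite{Sto76,Wra76}.

An {\em occurrence} is a literal together with the index of a clause containing it. Two occurrences are {\em opposite} if their literals are complementary. A CNF formula is satisfiable iff one occurrence can be chosen from every clause with no two opposite.

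\section{Functional and inclusion dependencies}\label{sec:main}

\subsection{Cycle packings}

\begin{definition}
Let $G$ be a finite directed graph in which every vertex $u$ has a color $\chi(u)$. A {\em packing} is the edge set of a family, possibly empty, of vertex-disjoint directed cycles in which no two vertices have the same color. The instance $r_G$ consists of the facts $R(\chi(u),u,v)$ for all edges $(u,v)$ of $G$. We identify each edge with its fact.
\end{definition}

\begin{lemma}\label{l:packing}
Under either $\IC_1$ or $\IC_2$, the consistent subsets of $r_G$ are exactly the packings. Hence the repairs are the maximal packings.
\end{lemma}

\begin{proof}
A packing repeats no value within a column, and its set of tails equals its set of heads. So it satisfies $\IC_2$, and therefore $\IC_1$.

Conversely, let $s\subseteq r_G$ satisfy $\IC_1$. As $A$ is a key, the tails of different edges of $s$ have different colors, and in particular are different. Together with $B\subseteq C$ this gives
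\[|s|=|s[B]|\leq|s[C]|\leq|s|.\]
Thus $s[B]=s[C]$, and the edges of $s$ form a permutation of this set. The cycles of the permutation are disjoint and repeat no color.
\end{proof}

\subsection{The reduction}

\begin{theorem}\label{t:main}
For every finite set $\IC$ of FDs and INDs and every sentence $\Phi$, $B_{\IC}$ is in co-NP and $D_{\IC,\Phi}$ is in $\Pi^p_2$. If $\IC$ is $\IC_1$ or $\IC_2$, and $\Phi$ is the ground atom $R(c_0,c_0,c_1)$ for distinct constants $c_0,c_1$, then $B_{\IC}$ is co-NP-complete and $D_{\IC,\Phi}$ is $\Pi^p_2$-complete.
\end{theorem}

\begin{proof}
{\em Upper bounds.} If a consistent subset of $r$ is not a repair, a larger consistent subset witnesses this. So $B_{\IC}$ is in co-NP. To show $r\notin D_{\IC,\Phi}$, guess a subset falsifying $\Phi$ and test it with an oracle for $B_{\IC}$.

\smallskip\noindent
{\em The graph.} Let
\[\beta=\forall p_1\ldots p_k\,\exists\bar q\;\psi,\qquad \psi=\psi_1\wedge\cdots\wedge\psi_m,\]
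where the $\psi_j$ are clauses, $m\geq1$ and $k\geq0$. Consider also the clauses $\psi_{m+i}=p_i\vee\neg p_i$ for $1\leq i\leq k$. Take vertices $c_0,\ldots,c_{m+k}$ and the edge $(c_0,c_1)$. Let $c_j^+$ be $c_{j+1}$ for $j<m$, $c_0$ for $j=m$, and $c_j$ for $j>m$. For each occurrence $o$ in each clause $\psi_j$, add a path with new inner vertices,
\[c_j\rightarrow o\rightarrow(o,o_1)\rightarrow\cdots\rightarrow(o,o_d)\rightarrow c_j^+,\]
where $o_1,\ldots,o_d$ are all the occurrences opposite to $o$ (possibly $d=0$). The vertex $(o,o')$ has color $\{o,o'\}$, and every other vertex is its own color. The resulting graph $G$ is built in polynomial time, and $\Phi$ is its edge $(c_0,c_1)$.

\smallskip\noindent
{\em Its cycles.} An inner vertex has one incoming and one outgoing edge, so $G$ has just two kinds of cycles. A {\em short} cycle is the path of $p_i$ or of $\neg p_i$ in $\psi_{m+i}$. A {\em long} cycle is the edge $\Phi$ followed by one path for each of $\psi_1,\ldots,\psi_m$. A family of disjoint cycles is a packing iff it uses no two opposite occurrences.

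\smallskip\noindent
{\em Its repairs.} For an assignment $\sigma$ to $p_1,\ldots,p_k$, let $s_\sigma$ be the packing formed by the $k$ short cycles whose literals are true under $\sigma$. Any packing without $\Phi$ lies in some $s_\sigma$, and no short cycle can be added to $s_\sigma$. A long cycle can be added iff the literals it chooses from $\psi_1,\ldots,\psi_m$ contradict neither each other nor $\sigma$. Such a choice exists iff $\sigma$ extends to an assignment satisfying $\psi$. By Lemma \ref{l:packing}:
\begin{quote}
The repairs of $r_G$ that omit $\Phi$ are exactly the sets $s_\sigma$ for which $\sigma$ does not extend to an assignment satisfying $\psi$.
\end{quote}
So $r_G\in D_{\IC,\Phi}$ iff $\beta$ is true, which gives $\Pi^p_2$-hardness. For $k=0$ the only $s_\sigma$ is empty. So $(r_G,\emptyset)\in B_{\IC}$ iff $\psi$ is unsatisfiable, which gives co-NP-hardness.
\end{proof}

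\begin{example}\rm
Let $\beta=\forall p\,\exists q\,[(p\vee q)\wedge\neg q]$. There are two long cycles. The one choosing $q$ and $\neg q$ repeats a color. The one choosing $p$ and $\neg q$ can be combined with the short cycle of $p$, but not with that of $\neg p$. So there are two repairs. One of them is the short cycle of $\neg p$ alone. It omits $\Phi$, and it records the assignment that refutes $\beta$.
\end{example}

\section{Denial constraints and acyclic dependencies}\label{sec:other}

Theorems 5, 6 and 8 of \cite{CM02} are proved there through three auxiliary NP-complete problems on graphs and hypergraphs. We reduce directly from MONOTONE SAT, the NP-complete restriction of satisfiability in which each clause is entirely positive or entirely negative \cite{GJ79}. Let $\psi$ be such a formula, with no empty clause.

Edges are now green or blue, and the fact $R(u,v,g)$ or $R(u,v,b)$ stores an edge from $u$ to $v$. Let $Q\equiv\exists x,y.\,R(x,y,b)$. Under denial constraints, which include FDs, subsets of consistent instances are consistent. Maximality can then be tested one tuple at a time, so the problems in the next two theorems are in co-NP.

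\subsection{Two keys}

\begin{theorem}\label{t:keys}
For $F=\{A\rightarrow BC,\ B\rightarrow AC\}$, $D_{F,Q}$ is co-NP-complete.
\end{theorem}

\begin{proof}
For each clause with $d$ occurrences, take a green complete bipartite graph between these occurrences and $d-1$ new vertices. Place positive occurrences on the left and negative ones on the right, with the new vertices on the side facing them. Join opposite occurrences by blue edges. The resulting graph $H$ is bipartite. Store its edges from left to right, so that the repairs are its maximal matchings.

A maximal matching of the green edges leaves exactly one occurrence of each clause unmatched, and every choice of such occurrences arises. The matching is maximal in $H$ iff no two of them are opposite. So an all-green repair exists iff $\psi$ is satisfiable.
\end{proof}

\subsection{One denial constraint}

\begin{theorem}\label{t:denial}
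For $f\equiv\forall x,y,z,s,t.\,\neg[R(x,y,s)\wedge R(y,z,t)]$, $D_{\{f\},Q}$ is co-NP-complete.
\end{theorem}

\begin{proof}
The constraint forbids consecutive edges. For a positive clause $c$, take a green edge $x\rightarrow c$ for each of its variables $x$, and a blue edge $c\rightarrow c'$ to a new vertex. For a negative clause, do the same with all these edges reversed.

Given a satisfying assignment, the green edges of the true occurrences form a consistent set that conflicts with every blue edge. Any repair containing it is all green. Conversely, an all-green repair keeps a green edge at every clause, since otherwise the blue edge of that clause could be added. No variable has both an incoming and an outgoing edge in the repair. Making $x$ true iff it has an outgoing one therefore satisfies $\psi$.
\end{proof}

\subsection{Keys and acyclic foreign keys}

\begin{theorem}\label{t:acyclic}
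There is a set $\IC$ of keys and acyclic primary foreign keys for which $D_{\IC,P(a)}$ is co-NP-hard.
\end{theorem}

\begin{proof}
We use the schema of \cite{CM02}, with relations $P(X)$, $S(X,E)$ and $T(E,U,V)$. The key of $S$ is $X$. The keys of $T$ are $E$ (primary), $U$ and $V$. The foreign keys are $P[X]\subseteq S[X]$ and $S[E]\subseteq T[E]$. With $H$ as in Theorem \ref{t:keys}, take the facts $T(e,u,v)$ for every edge $e=(u,v)$, $S(a,e)$ for every blue edge $e$, and $P(a)$.

Adding a $T$-fact cannot violate an IND, so the $T$-facts of a repair form a maximal matching. If this matching has a blue edge, maximality forces an $S$-fact into the repair, and then $P(a)$. An all-green maximal matching, on the other hand, is a repair by itself. So some repair omits $P(a)$ iff $\psi$ is satisfiable.
\end{proof}

\section{Related work}\label{sec:related}

Repairs and consistent answers were introduced in \cite{ABC99}. The closest predecessor of Theorem \ref{t:main} is the proof of Theorem 12 in \cite{CM02}. We take two ideas from it: the clauses are linked in a circle, and each universal variable has a self-supporting choice of value. That proof spends one tuple on an occurrence, and needs a non-key FD to exclude opposite occurrences. We spend a path, at the cost of an instance of quadratic size. In return a key suffices and Lemma \ref{l:packing} applies, which is what lets a single argument cover their Theorems 9--12.

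The other ingredients are also classical. The counting step in Lemma \ref{l:packing} is the one behind the interaction of FDs and INDs on finite databases \cite{CFP84}. Encoding satisfiability by a layered graph with forbidden pairs of vertices is due to Gabow, Maheshwari and Osterweil \cite{GMO76}; see also problem GT54 in \cite{GJ79}. Simulating a universal quantifier by maximal consistent subsets is familiar from belief revision \cite{EG92}. Our contribution is the description of repairs as packings, and the resulting single proof.

Mahmood, Virtema, Barlag and Ngonga Ngomo relate repairs under FDs and INDs to argumentation, and give their own hardness proofs. In \cite{MVBN24} the number of INDs grows with the formula, so those reductions do not bound data complexity. The later version \cite{MVBN26} fixes the constraints. It uses a chain of clause facts, tied to facts for the literals by further INDs.

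For deletion repairs with at most one key per relation and cyclic INDs, Table 1 of Manna, Ricca and Terracina \cite{MRT13} records only membership in $\Pi^p_2$. The set $\IC_1$ gives a matching lower bound, both for arbitrary INDs and for the non-key-conflicting INDs considered there.

In Section \ref{sec:other}, the use of colored edges to express maximality comes from \cite{CM02}. The blue edges in Theorem \ref{t:keys} form the usual conflict graph on occurrences, as in Karp's reduction to CLIQUE \cite{Kar72}. The reduction in Theorem \ref{t:denial} is close to one used by Bienvenu for ontologies \cite{Bie12}.

\section{Conclusions and future work}\label{sec:concl}

One key and one unary IND on a ternary relation already give both problems the full complexity they have for FDs and INDs under tuple deletions. So do two keys and one foreign key. Both facts follow from the same graph, because its consistent subsets are cycle packings. It would be interesting to know whether this view helps to classify the complexity of repair checking for each fixed set of unary FDs and INDs.

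\end{document}
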